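# How Far Can Min-Sum Be Accelerated? Tight Round Bounds for Electric Flows on Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a $d$-regular graph with unit weights on which non-backtracking random walks from neighboring nodes are within total variation distance $\alpha t^{-\beta}$ after $t$ steps. Rebeschini and Tatikonda showed that Min-Sum then computes electric flows in $O(\varepsilon^{-1/\beta})$ rounds, with $\ell_\infty$ error $\varepsilon$ times the largest voltage. We determine how far any local algorithm can improve on this. For $0<\beta\le 1/2$, and for $d$, $\alpha$ and $1/\varepsilon$ above absolute constants, the optimal worst-case number of rounds over this class of graphs is
$$\varepsilon^{-1/\beta}\min\{1,\sqrt{\varepsilon\log d}\},$$
up to factors that depend only on $\alpha$ and $\beta$. At fixed degree one can therefore gain a factor $\varepsilon^{-1/2}$, using messages of unrestricted size, and no more. When the degree is exponential in $1/\varepsilon$, the bound for Min-Sum is optimal. The lower bound holds for randomized nonlinear algorithms that know the whole graph. Its proof also gives finite graphs of fixed degree on which walks from neighboring nodes approach each other at rate $t^{-1/2}$ at all times, and yet travel distance of order $T^{3/4}$ by an arbitrarily large time $T$.

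## 1. Introduction

<u>Flow problem and Min-Sum.</u> The flow problem asks for the currents that given sources and sinks induce on the edges of a resistor network. Rebeschini and Tatikonda (2019) analyzed the Min-Sum message passing algorithm for it. On regular graphs they bounded the $\ell_\infty$ error after $t$ iterations in terms of a total variation distance $\widetilde\gamma(t)$ between non-backtracking random walks started at neighboring nodes. If $\widetilde\gamma(t)\le\alpha t^{-\beta}$, then $O(\varepsilon^{-1/\beta})$ iterations give accuracy $\varepsilon$, whatever the size of the graph. Their experiments on connected cycles, and on tori after averaging, exhibit $\beta=1/2$.

This is the rate of a diffusion, and diffusions can often be accelerated. One may hope that a better algorithm needs about $\varepsilon^{-1/(2\beta)}$ rounds under the same hypothesis. We show that none does, and we find the true order.

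<u>Previous literature on acceleration and locality.</u> For consensus, Rebeschini and Tatikonda (2017) obtained a square-root speed-up of Min-Sum by splitting. Square-root dependence on the spectral gap is also optimal in distributed convex optimization (Scaman et al., 2017). These results are Euclidean, and passing to $\ell_\infty$ introduces the number of nodes.

Known lower bounds for Laplacian systems use other parameters. Andoni et al. (2019) consider an error relative to the largest voltage and bound the number of queries in terms of the condition number. Forster et al. (2021) bound the number of rounds with short messages in terms of the size and the diameter. Ravi (2026) bounds the depth of message passing on a given network by the range of its exact sensitivities. We are not aware of an earlier lower bound for general local algorithms that is matched to a hypothesis on $\widetilde\gamma$.

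<u>Previous literature on total variation decay.</u> Hutchcroft and Lopez (2024) studied the analogue of $\widetilde\gamma$ for ordinary random walks. They related it to isoperimetry and bounded it by $t^{-1/2}\log t$ on the lamplighter group. Gournay (2026) gives the order $t^{-1/2}$ there, and shows that on groups this distance bounds the increments of the entropy. Decay at rate $t^{-1/2}$ is also the starting point of Brena et al. (2026), who use it together with non-negative curvature to prove diffusive or nearly diffusive bounds on the displacement.

<u>Results.</u> Let $0<\beta\le1/2$, and consider $d$-regular graphs with unit weights and $\widetilde\gamma(t)\le\alpha t^{-\beta}$. Theorem 7 shows that the optimal worst-case number of rounds has order $\varepsilon^{-1/\beta}\min\{1,\sqrt{\varepsilon\log d}\}$ for $\varepsilon\le10^{-3}$. The upper bound holds for all $d\ge3$. The lower bound needs $d$ and $\alpha$ above absolute constants. For $\beta=1/2$ and fixed large degree the answer is $\varepsilon^{-3/2}$, strictly between the $\varepsilon^{-2}$ guaranteed for Min-Sum and the $\varepsilon^{-1}$ of a square-root speed-up. Theorem 9 gives the corresponding sharp exponent $1-\beta/2$ for the displacement of the random walk.

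We count rounds of communication. The algorithm behind the upper bound collects whole neighborhoods, and we make no claim about its arithmetic cost.

<u>Novelty in the analysis.</u> The lower bound has two main ingredients.

1. <u>Drift without memory.</u> On an unweighted graph, sustained drift requires growth of volume, and growth by branching lets the walk remember where it started. We store the added volume in a word that slides and is constantly overwritten, which gives a tower of de Bruijn-type graphs. The idea of adding mixing edges to the levels of a tree appears in Benjamini and Kozma (2010). Here the walk must forget at a prescribed rate from every edge.
2. <u>No logarithmic loss.</u> The natural coupling for such words loses a logarithm, which would put the examples outside the class when $\beta=1/2$. We instead compare the walk with an exactly solvable one, one dyadic scale at a time, in the spirit of Avellaneda and Lin (1987).

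<u>Structure of the paper.</u> Section 2 defines the problem and the algorithms, and Section 3 states the results. Section 4 proves the upper bound and Section 5 constructs the hard graphs. Appendix A contains a standalone estimate for one-dimensional walks. Appendix B contains the remaining technical proofs.

**Remark 1 (Notation).** Measures are row vectors. For a signed measure $\mu$, we write $|\mu|$ for its absolute value and $\|\mu\|_1=2\|\mu\|_{TV}$ for the mass of $|\mu|$. The point mass at $v$ is $\delta_v$, and row $v$ of a matrix $P$ is $P_v$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Sections 3 and 4, where they may depend on $\alpha$ and $\beta$.

## 2. Flow Problem and Local Algorithms

Throughout, $G=(V,E)$ is a finite, connected, simple, $d$-regular graph with $d\ge3$ and unit weights. Its adjacency matrix is $B$ and its Laplacian is $L=dI-B$.

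<u>Flow problem.</u> Given $b\in\mathbb R^V$ with $1^Tb=0$, the voltages are $\nu^\star=L^+b$. The flow on an oriented edge $e=(v,w)$ is $x^\star_e=\nu^\star_v-\nu^\star_w$.

<u>Min-Sum.</u> Let $P^{(t,w)}_v$ be the law after $t$ steps of the non-backtracking random walk from $v$ whose first step avoids $w$, with $P^{(0,w)}_v=\delta_v$. Let
$$\widetilde\gamma(t):=\max_{\{v,w\}\in E}\|P^{(t,w)}_v-P^{(t,v)}_w\|_{TV}.$$
Rebeschini and Tatikonda (2019, Section 4.3) show that the output of Min-Sum after $t\ge4$ iterations satisfies $\|x^\star-\hat x^t\|_\infty\le2\widetilde\gamma(t)\|\nu^\star\|_\infty$.

**Definition 2.** The class $\mathcal G(d,\alpha,\beta)$ consists of the graphs above with $\widetilde\gamma(t)\le\alpha t^{-\beta}$ for all $t\ge1$.

<u>Local algorithms.</u> Let $U_\rho(e)$ be the set of nodes within distance $\rho$ of an endpoint of $e$.

**Definition 3.** A *$\rho$-round algorithm* on $G$ is a possibly random map $b\mapsto\hat x$ such that, for each edge $e$, the law of $\hat x_e$ depends on $b$ only through its restriction to $U_\rho(e)$. It is *$\varepsilon$-accurate* if, for every $b$, we have $\|x^\star-\hat x\|_\infty\le\varepsilon\|\nu^\star\|_\infty$ with probability greater than $1/2$. We write $\rho(G,\varepsilon)$ for the least $\rho$ that admits such an algorithm.

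The algorithm may depend on $G$ in any way. Min-Sum, its splitting variants and Chebyshev iteration all fit this definition.

## 3. Results for $d$-Regular Graphs

We first express the best possible error in terms of harmonic functions. We then state two lemmas, proved in Sections 4 and 5, and deduce the main theorem.

### 3.1 Error Characterization

Define
$$\Gamma_G(\rho):=\max_{e=(v,w)}\ \max\{|h_v-h_w|:\ \|h\|_\infty\le1,\ Lh=0\text{ on }U_\rho(e)\}.$$
The next proposition combines the maximum principle with the standard indistinguishability argument.

**Proposition 4.** *If $\Gamma_G(\rho)\le\varepsilon$, there is a deterministic $\varepsilon$-accurate $\rho$-round algorithm. If $\Gamma_G(\rho)>2\varepsilon$, no $\rho$-round algorithm is $\varepsilon$-accurate.*

*Proof.* Fix $e=(v,w)$ and let $U=U_\rho(e)$. If $U=V$, solve the problem exactly. Otherwise let $\hat\nu$ solve $L\hat\nu=b$ on $U$ with $\hat\nu=0$ outside $U$, and output $\hat\nu_v-\hat\nu_w$. The function $h=\nu^\star-\hat\nu$ is harmonic on $U$ and equals $\nu^\star$ outside, so $\|h\|_\infty\le\|\nu^\star\|_\infty$. The error is $|h_v-h_w|\le\Gamma_G(\rho)\|\nu^\star\|_\infty$.

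Conversely, let $e$ and $h$ attain $\Gamma_G(\rho)$. The inputs $b=\pm Lh$ both vanish on $U_\rho(e)$, so they give $\hat x_e$ the same law. They have $\|\nu^\star\|_\infty\le2$, and their flows on $e$ are $\pm\Gamma_G(\rho)$. The intervals of radius $2\varepsilon$ around these two values are disjoint, so they cannot both have probability greater than $1/2$. ∎

**Lemma 5 (Gradient estimate).** *Let $0<\beta\le1/2$ and $G\in\mathcal G(d,\alpha,\beta)$. If $T$ is a power of two and $\rho\ge\min\{T,\,T^{1-\beta/2}\sqrt{\log d}\}$, then $\Gamma_G(\rho)\le CT^{-\beta}$.*

**Lemma 6 (Hard graphs).** *There is an absolute constant $\alpha_0$ with the following property. Let $0<\beta\le1/2$, let $S,K\ge1$ and $d\ge2^{14+4S}$ be integers, and put $\Lambda=SK^2$. Then some $G\in\mathcal G(d,\alpha_0,\beta)$ satisfies $\Gamma_G(\rho)\ge1/(402\Lambda)$ for all $\rho\le\Lambda^{1/\beta}/K$.*

### 3.2 Number of Rounds for the Flow Problem

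**Theorem 7 (Optimal number of rounds, $\ell_\infty$ norm).** *Let $0<\beta\le1/2$, $\alpha\ge\alpha_0$, $d\ge2^{18}$ and $0<\varepsilon\le10^{-3}$. Then*
$$c\,\varepsilon^{-1/\beta}\min\{1,\sqrt{\varepsilon\log d}\}\ \le\ \sup_{G\in\mathcal G(d,\alpha,\beta)}\rho(G,\varepsilon)\ \le\ C\,\varepsilon^{-1/\beta}\min\{1,\sqrt{\varepsilon\log d}\},$$
*where $c,C$ depend only on $\alpha$ and $\beta$. The upper bound holds for all $d\ge3$ and $\alpha>0$.*

*Proof.* For the upper bound, take the least power of two $T$ for which the bound of Lemma 5 is at most $\varepsilon$, and apply Proposition 4.

For the lower bound, put
$$\Lambda^*=\frac1{1000\varepsilon},\qquad S=\min\Big\{\lfloor\Lambda^*\rfloor,\Big\lfloor\frac{\log_2d-14}4\Big\rfloor\Big\},\qquad K=\big\lfloor\sqrt{\Lambda^*/S}\big\rfloor.$$
Then $\Lambda=SK^2$ lies in $[\Lambda^*/4,\Lambda^*]$, so $1/(402\Lambda)>2\varepsilon$. By Proposition 4, the graph of Lemma 6 has $\rho(G,\varepsilon)>\Lambda^{1/\beta}/K$. Finally, $1/K\ge\sqrt{S/\Lambda^*}\ge c\min\{1,\sqrt{\varepsilon\log d}\}$. ∎

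The running-time theorem of Rebeschini and Tatikonda (2019) for flows places no restriction on $d$. In that generality, and for $\alpha,\beta$ as above, its $O(\varepsilon^{-1/\beta})$ iterations cannot be improved by any local algorithm.

**Remark 8 (Dependence on the size).** If $G\in\mathcal G(d,\alpha,\beta)$ has $n$ nodes, then (1), (2) below and a union bound give $\Gamma_G(\rho)\le CT^{-\beta}+8nTe^{-\rho^2/(2T)}$. Hence $O(\varepsilon^{-1/(2\beta)}\sqrt{\log(n/\varepsilon)})$ rounds suffice. Theorem 7 shows that $n$ cannot be removed from this bound. Conversely, the bound shows that the hard graphs must be exponentially large in a power of $1/\varepsilon$.

### 3.3 Displacement of the Random Walk

Let $Z_0,Z_1,\dots$ be the simple random walk on $G$, with transition matrix $P=B/d$. Define
$$g(t):=\max_{\{v,w\}\in E}\|P^t_v-P^t_w\|_{TV},\qquad\mathcal D(t):=\max_{v\in V}\max_{s\le t}\mathbf E_v\operatorname{dist}(v,Z_s).$$

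**Theorem 9.** *Let $0<\beta\le1/2$. If $g(t)\le\alpha t^{-\beta}$ for all $t\ge1$, then $\mathcal D(T)\le CT^{1-\beta/2}\sqrt{\log d}$ for all $T\ge1$. Conversely, for arbitrarily large $T$ there is a $2^{18}$-regular graph with $g(t)\le Ct^{-\beta}$ for all $t\ge1$ and $\mathcal D(T)\ge cT^{1-\beta/2}$. In the converse the constants are absolute.*

The two parts are proved in Sections 4.1 and 5.4.

## 4. Gradient Estimate on General Regular Graphs

### 4.1 From Non-Backtracking Walks to Displacement

Let $G\in\mathcal G(d,\alpha,\beta)$. We first show that
$$g(t)\le Ct^{-\beta}.\tag1$$
Lift an edge $\{v,w\}$ to the $d$-regular covering tree. The *depth* of a tree node is its distance to the nearer endpoint of the lifted edge. Let $\Delta_t$ be the depth after $t$ steps of the simple random walk from either endpoint.

The difference between the laws of the two lifted walks is invariant under automorphisms that fix both endpoints. It changes sign under those that exchange them. Projecting to $G$ gives
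$$P^t_v-P^t_w=\sum_{k\ge0}a_k\big(P^{(k,w)}_v-P^{(k,v)}_w\big),\qquad|a_k|\le\mathbf P(\Delta_t=k).$$
At each step the depth rises by one with probability at least $2/3$, and otherwise falls by at most one. Hoeffding's inequality gives $\mathbf P(\Delta_t\le t/6)\le e^{-t/72}$, and (1) follows. The rest of this section uses only (1).

Let $H_t(v)$ be the entropy of $P^t_v$. We bound its increments as Gournay (2026, Proposition 3.1) does on groups, with a sharper dependence on the degree. Since $P^{t+1}_v$ is the average of the $P^t_u$ over the neighbors $u$ of $v$,
$$H_{t+1}(v)=\frac1d\sum_{u\sim v}\Big(H_t(u)+\operatorname{KL}(P^t_u\,\|\,P^{t+1}_v)\Big).$$
The measures $p=P^t_u$ and $p'=P^{t+1}_v$ satisfy $p\le d\,p'$ and $\|p-p'\|_{TV}\le2g(t)$. Therefore
$$\operatorname{KL}(p\|p')\le\sum_{p>p'}\Big((p-p')\log\frac p{p'}+p'\log\frac p{p'}\Big)\le2(\log d+1)\,g(t).$$
Summing over time gives $\max_vH_t(v)\le Ct^{1-\beta}\log d$.

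The inequality of Varopoulos (1985) and Carne (1985) states that on a regular graph
$$P^t_{vu}\le2\exp\big(-\operatorname{dist}(v,u)^2/(2t)\big).\tag2$$
Taking logarithms and averaging gives $\mathbf E_v\operatorname{dist}(v,Z_t)^2\le2t(H_t(v)+\log2)$. Hence, for a constant $C_0\ge1$,
$$\mathcal D(t)\le\bar{\mathcal D}(t):=C_0\,t^{1-\beta/2}\sqrt{\log d}.$$
This proves the first part of Theorem 9.

We also need a standard maximal inequality (compare Hutchcroft and Lopez, 2024, Lemma 2.4):
$$\mathbf P_u\Big(\max_{s\le t}\operatorname{dist}(u,Z_s)\ge a\Big)\le4\mathcal D(t)/a.\tag3$$
To prove it, we may assume $a\ge4\mathcal D(t)$. After first reaching distance $a$, the walk is at time $t$ within $a/2$ of that point with probability at least $1/2$. So the left side is at most $2\mathbf P_u(\operatorname{dist}(u,Z_t)\ge a/2)$, and Markov's inequality gives (3).

### 4.2 Proof of Lemma 5

Let $e=(v,w)$, and let $h$ be harmonic on $U=U_\rho(e)$ with $\|h\|_\infty\le1$. Put $\mu_t=P^t_v-P^t_w$. If $\rho\ge T$, then $h_v-h_w=\mu_Th$, and (1) concludes the proof.

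Now let $\rho\ge T^{1-\beta/2}\sqrt{\log d}$. Optional stopping and (3) give, for every node $u$,
$$|(P^th-h)_u|\le2\,\mathbf P_u(Z_s\notin U\text{ for some }s\le t)\le\frac{16}\rho\big(\operatorname{dist}(v,u)+\bar{\mathcal D}(t)\big).$$
Here (3) is used with $a=\rho/2$ when $\operatorname{dist}(v,u)\le\rho/2$, and the bound is trivial otherwise.

Let $W_t=\sum_u|\mu_t(u)|\operatorname{dist}(v,u)$. Then $W_1\le3$, and $\mu_{2t}=\mu_tP^t$ gives $W_{2t}\le W_t+\|\mu_t\|_1\bar{\mathcal D}(t)$. Along powers of two, $t^{-\beta}\bar{\mathcal D}(t)$ grows geometrically, so $W_t\le Ct^{-\beta}\bar{\mathcal D}(t)$. It follows that
$$|\mu_{2t}h-\mu_th|=|\mu_t(P^th-h)|\le Ct^{-\beta}\bar{\mathcal D}(t)/\rho.$$
Since $\mu_1h=h_v-h_w$, summing over the powers of two below $T$ yields
$$|h_v-h_w|\le\|\mu_T\|_1+CT^{-\beta}\bar{\mathcal D}(T)/\rho\le CT^{-\beta}.\qquad∎$$

## 5. Construction of the Hard Graphs

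We build a symmetric Markov chain, bound its total variation decay, and exhibit a harmonic function for it. We then convert the chain into a simple regular graph.

### 5.1 The Tower

Fix $\beta,S,K$ and $\Lambda=SK^2$ as in Lemma 6, and put
$$\kappa=1024\lceil\Lambda^{1/\beta-2}\rceil,\qquad M=\kappa\Lambda,\qquad J=\kappa M.$$
For $M\le j\le J$ define $K_j=K\lfloor j/M\rfloor$, $\Lambda_j=SK_j^2$ and $T_j=j\Lambda_j$. Then
$$J\le M^2,\qquad\frac{j^2}{4J}\le\Lambda_j\le\frac{j^2}J\le j,\qquad T_j^\beta\le C\Lambda_j.\tag4$$
For the last inequality, let $u=\lfloor j/M\rfloor$. We have $\Lambda_j=u^2\Lambda$ and $T_j\le2u^3M\Lambda\le Cu^3\Lambda^{1/\beta}$, while $3\beta\le2$.

<u>Counter.</u> Take an interval of integers divided into consecutive *segments*, numbered $i=SM,\dots,SJ+S-1$. Segment $i$ belongs to *level* $j=\lfloor i/S\rfloor$ and contains $K_j$ states. We write $i(r)$ and $\ell(r)$ for the segment and the level of a state $r$.

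The *counter* $R_s$ moves down by one with probability $1/8$. It moves up by one with probability $1/8$, or with probability $1/4$ from the last state of a segment. Otherwise it stays, and moves out of the interval are suppressed. The counter is reversible with respect to the weights $2^{i(r)}$. The following facts are proved in Appendix B.

**Proposition 10.**

1. *There is a function $\phi$ with increments in $[1,2]$ whose drift under the counter is $1/(8K)$ at all levels strictly between $M$ and $2M$. For $j<2M$, it increases by $\lambda:=S(3K-1)/2$ from the first state of level $j$ to the first state of level $j+1$.*
2. *Counters started at adjacent states can be coupled to agree from a time $\tau$ on, with $\mathbf P(\tau>t)\le Ct^{-1/2}$.*
3. *From any level below $j$, the expected time to reach level $j$ is at most $16T_j$.*
4. *From level $j$, the probability of reaching level $j-k$ within $t$ steps is at most $t2^{-k}$, for $k\ge1$.*
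5. *From level $j$, there is a random $\xi\ge1$ with $\mathbf P(\xi>u)\le Ce^{-c\sqrt u}$ such that $|\ell(R_s)-j|\le\xi+Cs/\Lambda_j$ for all $s\le\Lambda_j^2$.*

<u>Sliding word.</u> Let $Y_s$ be an independent walk on the cycle $\mathbb Z/10J\mathbb Z$, with steps $-1,0,1$ of probabilities $1/4,1/2,1/4$. The *window* of a pair $(r,y)$ is the set of sites
$$I(r,y)=\{y+\ell(r)+1,\dots,y+2\ell(r)\}.$$
A state of the *tower* is $z=(r,y,\omega,a)$. The word $\omega$ assigns to each site of $I(r,y)$ a letter from an alphabet of size $q=2^S$. The register $a$ consists of $i(r)\bmod S$ bits. Thus exactly $2^{i(r)}$ states lie above $(r,y)$.

In one step, $R$ and $Y$ both make a transition. Sites that remain in the window keep their letters. The letters at entering sites, and the whole register, are drawn uniformly and independently. Let $Q$ be the transition matrix, and let $p_R,p_Y$ be those of $R,Y$. If the words of $z$ and $z'$ agree on the intersection $I\cap I'$ of their windows, then
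$$Q_{zz'}=p_R(r,r')\,p_Y(y,y')\,2^{-i(r')}q^{|I\cap I'|},$$
and otherwise $Q_{zz'}=0$. Reversibility of the counter makes $Q$ symmetric. It is irreducible, since sliding the window can write any word. At most three sites enter in a step, so all entries of $Q$ are multiples of $1/(32q^4)$.

Informally, below level $2M$ the counter drifts at speed of order $1/K$, and a new letter escapes early overwriting with probability of order $1/\Lambda$. The left end of the window also advances with the level, so every letter is erased eventually.

### 5.2 Total Variation Decay

**Lemma 11.** *If $Q_{zz'}>0$, then $\|Q^t_z-Q^t_{z'}\|_1\le Ct^{-\beta}$ for all $t\ge1$.*

*Proof.* **Reduction.** Lift $Y$ to $\mathbb Z$, with the two starting positions at distance at most one. Consider the Markov chain
$$\Phi_t=(R_t,Y_t,\underline A_t,\overline A_t),\qquad\underline A_t=\max_{0\le s\le t}(Y_s+\ell(R_s)),\qquad\overline A_t=\min_{0\le s\le t}(Y_s+2\ell(R_s)).$$
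The sites that never left the window are those in $(\underline A_t,\overline A_t]$. Given the path of $(R,Y)$, they carry their initial letters, while all other letters and the register are independent and uniform.

The words of $z$ and $z'$ have a common extension to $\mathbb Z$. So one kernel produces the state of the tower from $\Phi_t$ for both starting points. Outside the set $\mathcal S=\{\underline A<\overline A\}$, this kernel depends only on $(R_t,Y_t)$. Let $\mu_t$ be the difference between the two laws of $\Phi_t$, and let $\bar\mu_t$ be its marginal on $(R_t,Y_t)$. Then
$$\|Q^t_z-Q^t_{z'}\|_1\le\mathcal N(\mu_t):=\|\bar\mu_t\|_1+2|\mu_t|(\mathcal S)\le3\|\mu_t\|_1.$$
Since $\mathcal N$ is subadditive, it suffices to bound $\mathcal N(\mu_t)$ when the starting pairs $(r,y)$ differ by one in exactly one coordinate. Let $j$ be the lower of the two starting levels, and put $t_0=\Lambda_j^2$.

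**Short times.** We claim that
$$\|\mu_t\|_1\le Ct^{-1/2}\qquad\text{for }t\le t_0.\tag5$$
The norm is non-increasing in $t$ and at most $2$. So we may assume $t\le ct_0$ for a small constant $c$.

Condition on the counter, and put $f^+_s=\ell(R_s)-j$ and $f^-_s=2f^+_s$. Up to a fixed translation, the last three coordinates of $\Phi_t$ form the vector $\Psi^f_t$ of Appendix A. By Proposition 10(5), the perturbations for both starting points satisfy $|f^\pm_s|\le\xi+s/\sqrt t$ for $s\le t$, where $\xi$ has been enlarged and still has all moments bounded.

If the starts differ in $y$, use the same counter for both. Proposition 14(2) gives $\|\mu_t\|_1\le C\,\mathbf E\xi/\sqrt t$.

If they differ in $r$, couple the counters by Proposition 10(2). On $\{\tau\le t\}$, apply Proposition 14(1) with $k=\tau$. This gives
$$\|\mu_t\|_1\le2\mathbf P(\tau>t)+\frac C{\sqrt t}\Big(\mathbf E[\xi\tau^{1/2-\theta}]+t^{-\theta}\,\mathbf E[\tau^{1/2+\theta};\tau\le t]\Big).$$
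The first expectation is bounded by Hölder's inequality, because $\tau$ has bounded moments of every order below $1/2$. The second is at most $Ct^\theta$. This proves (5).

For $t_0\le t\le2T_j$, monotonicity and (4) now give $\|\mu_t\|_1\le C/\Lambda_j\le Ct^{-\beta}$.

**Erasure.** Start $\Phi$ at a level $k$, with its full window. We claim that
$$\mathbf P(\Phi_t\in\mathcal S)\le C\sqrt{T_k/t}+t2^{-M}.\tag6$$
Take $Y_0=0$. The event forces $Y_s+\ell(R_s)<2k$ for all $s\le t$. If $3k>J$, its probability is at most $Ck/\sqrt t$, and $k^2\le12T_k$ by (4).

If $3k\le J$, let $\sigma$ be the hitting time of level $3k$. Then $\mathbf E\sigma\le CT_k$ by Proposition 10(3). By Proposition 10(4), except with probability $t2^{-M}$, the level exceeds $2k$ throughout $[\sigma,t]$. In that case the event forces $Y_s<0$ on $[\sigma,t]$. Given the counter, and if $\sigma\le t/2$, this has probability at most $C\,\mathbf E(|Y_\sigma|+1)/\sqrt t\le C\sqrt{\sigma/t}$. The last bound is trivial if $\sigma>t/2$. Jensen's inequality gives (6).

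**Long times.** Let $t>2T_j$, so that $t-t_0\ge t/2$. Proposition 10(2) and (7) give $\|\bar\mu_t\|_1\le Ct^{-1/2}$. It remains to bound $|\mu_t|(\mathcal S)$.

Suppose first that $t\ge J^4$. On $\{\Phi_t\in\mathcal S\}$ the walk $Y$ has stayed within distance $2J$ of its start. This has probability at most $CJ^2/t\le Ct^{-1/2}$.

Now suppose that $t<J^4\le M^8$, and apply the Markov property at time $t_0$. By Proposition 10(5), the level at that time is at most $Cj$ under both laws, except with probability $Ce^{-c\sqrt M}$. For such levels $k$ we have $T_k\le CT_j$. The surviving sites at time $t_0$ form a subset of the window, so (6) applies to the remaining $t-t_0$ steps. Using $\|\mu_{t_0}\|_1\le C/\Lambda_j$, we obtain
$$|\mu_t|(\mathcal S)\le\frac C{\Lambda_j}\sqrt{\frac{T_j}t}+Ce^{-c\sqrt M}+CM^82^{-M}.$$
By (4), the first term is at most $CT_j^{-\beta}(T_j/t)^\beta=Ct^{-\beta}$. The other two are at most $CM^{-4}\le Ct^{-1/2}$. ∎

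### 5.3 A Harmonic Function

**Lemma 12.** *There is a function $h$ on the tower with $\|h\|_\infty\le1$ and $Qh=h$ at all levels strictly between $M$ and $2M$. Moreover, some states $z,z'$ at level $3M/2$ satisfy $Q_{zz'}>0$ and $|h(z)-h(z')|\ge1/(402\Lambda)$.*

*Proof.* Let $\chi$ equal $1$ on half of the alphabet and $-1$ on the other half. Let $\sigma$ be the first time at which the level is outside $(M,2M)$. Put
$$\psi(r,y)=\mathbf P_{r,y}\big(0\in I(R_s,Y_s)\text{ for all }0\le s\le\sigma\big).$$
Define $h(z)=\chi(\omega_0)\psi(r,y)$ if $0\in I(r,y)$, and $h(z)=0$ otherwise.

Consider a state with level in $(M,2M)$. If site $0$ is in its window, then $Qh=h$ there by the Markov property. If not, then $Qh=0=h$ there, because $\chi$ has mean zero on a new letter.

Fix $r$ at level $3M/2$, and start from $y_k=k-3M$, so that the right end of the window is $k$. Clearly $\psi(r,y_{-1})=0$. We show that $\psi(r,y_k)\ge1/2$ for $k=200\Lambda$. Let $\tilde Y_s=Y_s-Y_0$ for the lifted walk.

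Since $k\le M/2$, site $0$ cannot leave through the left end of the window by time $\sigma$ unless $\tilde Y$ reaches $M/2$. We have $\mathbf E\sigma\le16T_{2M}=128M\Lambda$. By Kolmogorov's inequality, this event has probability at most $2\mathbf E\sigma/M^2\le256/\kappa\le1/4$.

For the right end, Proposition 10(1) gives $\ell(R_s)-3M/2\ge(\phi(R_s)-\phi(R_0))/\lambda-1$ for $s\le\sigma$. Since $4K\lambda\le6\Lambda$,
$$Y_s+2\ell(R_s)\ge k-2+N_s+\frac s{6\Lambda},\qquad N_s:=\tilde Y_s+\frac2\lambda\Big(\phi(R_s)-\phi(R_0)-\frac s{8K}\Big).$$
Up to time $\sigma$, the process $N$ is a martingale with increments bounded by $6$. By Hoeffding's lemma, $\exp\big(-(N_s+s/(6\Lambda))/(108\Lambda)\big)$ is a supermartingale up to that time. So the right end falls below $0$ with probability at most $e^{-(k-2)/(108\Lambda)}\le1/4$.

Thus $\psi(r,y_k)$ rises by at least $1/2$ over $200\Lambda+1$ unit increments of $k$. One of them raises it by at least $1/(402\Lambda)$. Take $z,z'$ above the corresponding pairs, with all letters equal to one fixed letter. ∎

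### 5.4 Proofs of Results for $d$-Regular Graphs

Since $d\ge2^{14}q^4$, there is a multiple $D$ of $64q^4$ in $[d/200,d/100]$. All the numbers $DQ_{zz'}$ are then even integers. Build $G$ by replacing each state $z$ with a *cluster* of $d+1$ nodes.

- Between the clusters of $z\ne z'$, place a $DQ_{zz'}$-regular bipartite graph.
- Inside the cluster of $z$, place a complete graph with a $D(1-Q_{zz})$-regular circulant graph removed.

The graph $G$ is simple, connected and $d$-regular. On functions that are constant on clusters, $B$ acts as $(d-D)I+DQ$ and $L$ acts as $D(I-Q)$. Appendix B deduces the following from Lemma 11.

**Proposition 13.** *The graph $G$ belongs to $\mathcal G(d,\alpha_0,\beta)$ for an absolute constant $\alpha_0$.*

*Proof of Lemma 6.* Extend the function of Lemma 12 to $G$, constant on clusters. Then $Lh=0$ at all levels strictly between $M$ and $2M$. Let $e$ be an edge between the clusters of $z$ and $z'$. Each edge of $G$ changes the counter by at most one, and each level below $2M$ contains $SK$ counter states. So $Lh=0$ on $U_\rho(e)$ whenever $\rho\le(M/2-1)SK$. Finally, $(M/2-1)SK\ge M\Lambda/(4K)\ge\Lambda^{1/\beta}/K$. ∎

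*Proof of Theorem 9, second part.* Take $S=1$, $d=2^{18}$ and $K$ large. Proposition 13 and (1) give $g(t)\le Ct^{-\beta}$. The cluster of the simple random walk makes a $Q$-step with probability $D/d\ge1/200$, and otherwise stays.

Start above the lowest counter state. Level $2M$ is at distance at least $MK$, and the expected time to reach it is at most $200\cdot128MK^2$. Let $T$ be twice this bound. Markov's inequality and (3) give $\mathcal D(T)\ge MK/8\ge cT/K$. Since $T\ge M\Lambda\ge K^{2/\beta}$, we get $\mathcal D(T)\ge cT^{1-\beta/2}$. ∎

## Appendix A. Perturbed Extremes of a Random Walk

Let $Y$ be the walk on $\mathbb Z$ with steps $-1,0,1$ of probabilities $1/4,1/2,1/4$. Its $t$-step law is $p_t(y)=4^{-t}\binom{2t}{t+y}$. We use the standard bounds
$$\max_yp_t(y)\le\frac C{\sqrt t},\qquad\|p_t-p_t(\cdot-1)\|_1\le\frac C{\sqrt t},\qquad\mathbf P_0\Big(\max_{s\le t}Y_s\le y\Big)\le\frac{C(y+1)}{\sqrt t}\quad(y\ge0).\tag7$$
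For a pair $f=(f^+,f^-)$ of deterministic integer sequences, let $|f_s|=\max\{|f^+_s|,|f^-_s|\}$ and
$$\Psi^f_t=\Big(Y_t,\ \max_{0\le s\le t}(Y_s+f^+_s),\ \min_{0\le s\le t}(Y_s+f^-_s)\Big).$$
Let $\mathcal L^f_{t,y}$ be the law of $\Psi^f_t$ when $Y_0=y$.

**Proposition 14.** *Let $\theta=1/256$ and $\xi\ge1$.*

1. *Let $1\le k\le t$. Suppose that $|f_s|,|f'_s|\le\xi+(k+s)/\sqrt t$ for $s\le t$, and that $f_s=f'_s$ for $s>k$. Then*
$$\|\mathcal L^f_{t,y}-\mathcal L^{f'}_{t,y}\|_1\le C\sqrt{k/t}\,\big(\xi k^{-\theta}+(k/t)^\theta\big).$$
2. *If $|f_s|\le\xi+s/\sqrt t$ for $s\le t$, then $\|\mathcal L^f_{t,0}-\mathcal L^f_{t,1}\|_1\le C\xi/\sqrt t$.*

The proof uses three lemmas. The first treats $f=0$, the case that corresponds to the lamplighter group.

**Lemma 15.** $\|\mathcal L^0_{t,0}-\mathcal L^0_{t,1}\|_1\le C/\sqrt t$.

*Proof.* Write $\mu_t$ for the difference. We first bound its marginal on the endpoint and the minimum. By reflection, the walk from $y_0$ has endpoint $y$ and minimum $l\le\min\{y_0,y\}$ with probability
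$$p_t(y_0+y-2l)-p_t(y_0+y-2l+2).$$
The value $l=1$ contributes $p_t(0)+p_t(1)$. For $l\le0$, put $u=y-2l\ge0$. The difference is then $\nabla^2p_t(u+1)+\nabla^2p_t(u+2)$, where $\nabla^2$ is the centered second difference, and each $u$ arises from at most $u+1$ pairs $(y,l)$. The binomial formula gives
$$|\nabla^2p_t(u)|=4|p_{t+1}(u)-p_t(u)|\le C\,p_{t+1}(u)\,(t+u^2)/t^2.$$
So this marginal has norm at most $C/\sqrt t$. By symmetry, so does the marginal on the endpoint and the maximum.

Let $k\le t/2$. Write $u,l$ for the maximum and minimum up to time $k$, write $u',l'$ for those on $[k,t]$, and let $y'=Y_t$. Unless $l<l'\le u'<u$,
$$\delta_{(y',u\vee u',l\wedge l')}=\delta_{(y',u\vee u',l')}+\delta_{(y',u',l\wedge l')}-\delta_{(y',u',l')}.$$
Each term on the right involves at most one of $u,l$, so it is controlled by the marginals above. The exceptional event has conditional probability at most $C(u-l)^2/t$, by Markov's inequality for the exit time. Hence
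$$\|\mu_t\|_1\le C/\sqrt k+CE_k/t,\qquad E_k:=\sum_{y,u,l}|\mu_k(y,u,l)|\,(u-l)^2.$$
The width $u-l$ is subadditive along the path. So Minkowski's inequality gives $E_{2k}^{1/2}\le E_k^{1/2}+C(k\|\mu_k\|_1)^{1/2}$, and $E_1\le2$.

Suppose that $t$ is a power of two and $\|\mu_k\|_1\le A/\sqrt k$ for all powers of two $k<t$, where $A\ge1$. Then $E_k\le CA\sqrt k$ for these $k$. Taking $k=t/4^a$ gives
$$\|\mu_t\|_1\le(C2^a+CA2^{-a})/\sqrt t.$$
Fix $a$ large, and then fix $A$ large enough to close the induction and to cover $t<4^a$. Monotonicity of $\|\mu_t\|_1$ extends the bound to all $t$. ∎

**Lemma 16.** *If $H\ge1$ and $|f_s|\le H$ for $s\le t$, then $\|\mathcal L^f_{t,y}-\mathcal L^0_{t,y}\|_1\le C(H/\sqrt t)^{1/64}$.*

*Proof.* We may assume that $\eta=H/\sqrt t$ is below a small constant. Note that $\eta\ge t^{-1/2}$. Put $k=\lceil\eta^{-1/8}\rceil$ and $m=\lceil\eta t\rceil$. Split $[0,t]$ into $k+1$ *gaps* of $m$ steps each, alternating with $k$ *blocks* of between $t/(2k)$ and $2t/k$ steps. Let $\hat\Psi^f$ be defined like $\Psi^f_t$, with the extremes taken over the blocks only.

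Suppose that $\hat\Psi^f\ne\Psi^f_t$ because of the maximum. Take the gap where it is attained and an adjacent block. Read from their common endpoint, the walk in the block never rises by more than $2H$ plus the oscillation of the walk in the gap. The two pieces have independent increments, and the minimum is treated in the same way. So (7) gives
$$\mathbf P(\hat\Psi^f\ne\Psi^f_t)\le Ck\,\frac{\sqrt m+H}{\sqrt{t/k}}\le Ck^{3/2}\eta^{1/2}.$$
This applies to the zero perturbation too. It remains to compare $\hat\Psi^f$ with $\hat\Psi^0$.

Condition on the increments inside the blocks. Let $\mathbf y=(y_1,\dots,y_{k+1})$ list the positions at the ends of the gaps, and let $\pi$ be its conditional law. The successive increments of $\mathbf y$ are independent, and their laws are translates of $p_m$. We have
$$\hat\Psi^f(\mathbf y)=\Big(y_{k+1},\ \max_{i\le k}(y_i+u^f_i),\ \min_{i\le k}(y_i+l^f_i)\Big),$$
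where the integers $u_i^f,l_i^f$ are now fixed and differ from $u_i^0,l_i^0$ by at most $H$.

For $i\ne i'$, let $\mathcal Y_{ii'}$ be the set of $\mathbf y$ for which the maximum in $\hat\Psi^0$ is attained at $i$ and the minimum at $i'$, each with a margin greater than $2H$. Let $\Delta_{ii'}$ be the vector with entry $u^f_i-u^0_i$ at $i$, entry $l^f_{i'}-l^0_{i'}$ at $i'$, and zeros elsewhere. Then
$$\hat\Psi^f(\mathbf y-\Delta_{ii'})=\hat\Psi^0(\mathbf y)\qquad\text{for }\mathbf y\in\mathcal Y_{ii'}.$$
The extremes on the left are attained only at $i$ and $i'$, so the sets $\mathcal Y_{ii'}-\Delta_{ii'}$ are disjoint. The conditional total variation distance is therefore at most
$$\pi\Big(\mathbf y\notin\bigcup\mathcal Y_{ii'}\Big)+\sum_{i\ne i'}\|\pi-\pi(\cdot-\Delta_{ii'})\|_1.$$
By (7), the sum is at most $Ck^2H/\sqrt m\le Ck^2\eta^{1/2}$. The same bound holds for the probability that two blocks have maxima, or minima, within $2H$ of each other.

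The only other way to miss $\bigcup\mathcal Y_{ii'}$ is that one block attains both extremes. We bound the unconditional probability of this event. The oscillation in that block is at least the absolute displacement from the start of the first block to the end of the last. By (7), this displacement is at most $k^{-1/8}\sqrt t$ with probability at most $Ck^{-1/8}$. By Doob's $L^4$ inequality, some block has oscillation above $k^{-1/8}\sqrt t$ with probability at most $Ck\,(t/k)^2/(k^{-1/2}t^2)=Ck^{-1/2}$.

All the error terms are at most $C\eta^{1/64}$. ∎

**Lemma 17.** *For $y\ge1$ and $0\le v\le1$, we have $\mathbf P_0(Y_s\ge-y-vs\text{ for all }s\le t)\le Cy\,(v+t^{-1/2})$.*

*Proof.* Let $W_s=Y_s+vs$, let $W^*_s$ be its running maximum, and let $X_s=W^*_s-W_s$. By time reversal, $X_s$ has the law of $-\min_{s'\le s}W_{s'}$. So the probability in question is at most $t^{-1}\sum_{s<t}\mathbf P(X_s\le y)$.

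The function $F(x)=(y+1-x)_+^2$ is convex and non-increasing, and it is $2(y+3)$-Lipschitz on $[-2,\infty)$. Hence
$$F(X_{s+1})\ge F\big(X_s-(Y_{s+1}-Y_s)\big)-2(y+3)(W^*_{s+1}-W^*_s).$$
The first term on the right has conditional mean at least $F(X_s)+\frac12\mathbf 1_{X_s\le y}$. Summing over $s<t$ and using $F(X_t)\le F(X_0)$ gives
$$\sum_{s<t}\mathbf P(X_s\le y)\le4(y+3)\,\mathbf EW^*_t\le Cy\,(\sqrt t+vt).\qquad∎$$

*Proof of Proposition 14.* For part 1 we may assume $k\le t/2$. Put $H=\xi+2k/\sqrt t$ and $\eta=\min\{1,H/\sqrt k\}$. The vectors $\Psi^f_k$ and $\Psi^{f'}_k$ have the same first marginal. By Lemma 16, they can be coupled so that their first coordinates agree and they differ with probability at most $C\eta^{1/64}$. Use common independent increments after time $k$.

Let $\Theta$ be the largest distance from $Y_k$ to one of the four extremes at time $k$. Then $\mathbf E\Theta^2\le C(k+H^2)$. If the two minima still differ at time $t$, then
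$$Y_{k+s}-Y_k\ge-\Theta-H-s/\sqrt t\qquad\text{for all }s\le t-k.$$
By Lemma 17, this has conditional probability at most $C(\Theta+H)/\sqrt t$. The same holds for the maxima. The Cauchy–Schwarz inequality bounds the probability of disagreement at time $t$ by
$$C\,\eta^{2\theta}\,(\sqrt k+H)/\sqrt t.$$
Both $H/\sqrt k$ and $(H/\sqrt k)^{2\theta}$ are at most $\xi k^{-\theta}+2(k/t)^\theta$. This proves part 1.

For part 2, let $f^{(k)}$ equal zero on $[0,k]$ and $f$ afterwards. Write $\mu^f=\mathcal L^f_{t,0}-\mathcal L^f_{t,1}$. Part 1 with $k=1$ gives $\|\mu^f-\mu^{f^{(1)}}\|_1\le C\xi/\sqrt t$.

Let $k\le t/2$. Both $\mu^{f^{(k)}}$ and $\mu^{f^{(2k)}}$ are obtained by applying a Markov kernel to $\mathcal L^0_{k,0}-\mathcal L^0_{k,1}$, whose norm is at most $C/\sqrt k$ by Lemma 15. Part 1, applied with horizon $t-k$ to the perturbations shifted in time by $k$, bounds the difference between the two kernels from every state. Multiplying the two bounds gives
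$$\|\mu^{f^{(k)}}-\mu^{f^{(2k)}}\|_1\le\frac C{\sqrt t}\big(\xi k^{-\theta}+(k/t)^\theta\big).$$
The sum over powers of two is at most $C\xi/\sqrt t$. For the largest power of two $k\le t$, Lemma 15 gives $\|\mu^{f^{(k)}}\|_1\le C/\sqrt t$. ∎

## Appendix B. Technical Results

*Proof of Proposition 10.* **(1)** If $r$ is the $k$-th state of a segment of length $K_j$, set $\phi(r+1)-\phi(r)=1+k/K_j$ for $k<K_j$, and set it to $1$ for $k=K_j$. Away from the two ends of the interval, the drift at $r$ is
$$\frac18\Big(1+\frac k{K_j}\Big)-\frac18\Big(1+\frac{k-1}{K_j}\Big)=\frac1{8K_j}.$$
The increments over a segment of length $K$ sum to $(3K-1)/2$.

**(2)** The drift of $\phi$ is larger than the value above at the bottom state, and it is negative at the top state. So it is non-increasing in $r$. Until the copies $R<R'$ meet, let a fair coin choose one of them to move, with doubled jump probabilities. The copies cannot cross. Hence $\phi(R'_s)-\phi(R_s)$ is a non-negative supermartingale whose initial value and increments are bounded by $2$. Before it hits zero, it stays put with probability at least $1/4$ and drops by at least $1$ with probability at least $1/4$. So its conditional variance is at least $c$.

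We now apply Levin et al. (2009, Proposition 17.20). It concerns a non-negative supermartingale started at $k$, with increments bounded by $A$ and conditional variance at least $\varsigma^2$ before it hits zero. It states that the hitting time exceeds $t>12A^2/\varsigma^2$ with probability at most $4k/(\varsigma\sqrt t)$.

**(3)** The expected passage time from $r$ to $r+1$ is
$$\frac{\sum_{r'\le r}2^{i(r')}}{2^{i(r)}\,p_R(r,r+1)}\le16K_{\ell(r)}.$$
Summing over the states below level $j$ gives at most $16j\Lambda_j$.

**(4)** The counter must visit the top state $r'$ of level $j-k$. By reversibility, $\mathbf P_r(R_s=r')\le2^{i(r')-i(r)}\le2^{-k}$. Sum over $1\le s\le t$.

**(5)** Let $\mathcal E$ be the event that the level stays at least $j/2$ up to time $\Lambda_j^2$. By part 4, $\mathbf P(\mathcal E^c)\le j^22^{-j/2}$. Off $\mathcal E$ we take $\xi=j^2$, which is valid since $\Lambda_j^2\le j^2$.

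Let $\sigma_0=0$, and let $\sigma_{k+1}$ be the first time after $\sigma_k$ at which the segment index differs from $i(R_{\sigma_k})$ by two. Between these times the counter crosses a neighboring segment. If $\ell(R_{\sigma_k})\ge j/2$, that segment has length at least $K_j/8$. The counter must reach the midpoint of a neighboring segment and then travel to one of its ends as a symmetric walk. By Kolmogorov's inequality, $\sigma_{k+1}-\sigma_k\ge cK_j^2$ with conditional probability at least $1/2$. For bounded $K_j$ this is automatic.

Call an index $k$ *good* if this inequality holds or $\ell(R_{\sigma_k})<j/2$. Let $k^*$ be the largest $k$ such that fewer than $k/4$ of the indices $0,\dots,k-1$ are good, with $k^*=0$ if there is none. Azuma's inequality gives $\mathbf P(k^*>u)\le Ce^{-cu}$.

On $\mathcal E$, let $s\le\Lambda_j^2$ and $\sigma_k\le s<\sigma_{k+1}$. Then $k\le k^*+Cs/K_j^2$, and so
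$$|\ell(R_s)-j|\le1+(2k+1)/S\le2+2k^*+Cs/\Lambda_j.$$
Take $\xi=2+2k^*$ on $\mathcal E$. Then $\mathbf P(\xi>u)\le Ce^{-cu}+\mathbf 1_{u<j^2}\,j^22^{-j/2}\le Ce^{-c\sqrt u}$. ∎

*Proof of Proposition 13.* Fix an edge $\{v,w\}$, and put $\varrho_t=P^{(t,w)}_v-P^{(t,v)}_w$ and $a=1/(d-1)$. The recursion for non-backtracking walks (Rebeschini and Tatikonda, 2019, Appendix B) gives
$$\varrho_0=\delta_v-\delta_w,\qquad\varrho_1=a\varrho_0(B+I),\qquad\varrho_t=a\varrho_{t-1}B-a\varrho_{t-2}\quad(t\ge2).$$
Hence $\varrho_t=\varrho_0(F_t+aF_{t-1})$ for $t\ge1$, where $\sum_{t\ge0}F_t\zeta^t=(I-a\zeta B+a\zeta^2I)^{-1}$. It suffices to prove $\|\varrho_0F_t\|_1\le Ct^{-\beta}$ for $t\ge1000$.

Write $\varrho_0=\mu+\mu'$, where $\mu$ is constant on clusters and $\mu'$ sums to zero on each cluster. Both subspaces are invariant under $B$. On the second, the disjoint union of the complete graphs acts as $-I$, and $B$ differs from it by at most $2D$ entries in each row. So $B$ has $\ell_1$ norm at most $1+2D$ there. Since $a(1+2D)\le1/4$ and $a\le1/8$, induction gives $\|\mu'F_t\|_1\le2^{-t}\|\mu'\|_1\le4\cdot2^{-t}$.

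The measure $\mu$ is identified with $\delta_z-\delta_{z'}$, where $z,z'$ are the clusters of $v,w$. Either $z=z'$ or $Q_{zz'}>0$. On the first subspace,
$$I-a\zeta B+a\zeta^2I=p(\zeta)I-aD\zeta Q,\qquad p(\zeta)=1-a(d-D)\zeta+a\zeta^2.$$
Since $0.99\le a(d-D)\le1$ and $a\le1/8$, we can factor $p(\zeta)=(1-\theta_1\zeta)(1-\theta_2\zeta)$ with $\theta_1,\theta_2\in(0,1)$. Moreover $p(1)=aD\ge1/200$, so $1-\theta_i\ge1/200$.

Therefore $aD\zeta/p(\zeta)$ is the generating function of one plus the sum of two independent geometric variables. This random variable has mean at most $400$ and variance at most $C$. Let $\Sigma_k$ be the sum of $k$ independent copies. Expanding the inverse in powers of $Q$ gives
$$\mu F_t=\frac1{aD}\sum_{k\ge0}\mathbf P(\Sigma_{k+1}=t+1)\,(Q^k_z-Q^k_{z'}).$$
The probabilities sum to at most one, because $\Sigma_k$ is strictly increasing. Let $k_0=\lfloor t/1000\rfloor$. By Chebyshev's inequality, those with $k<k_0$ sum to at most $\mathbf P(\Sigma_{k_0}>t)\le C/t$. Lemma 11 bounds the remaining terms by $Ct^{-\beta}$ in total. ∎
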